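# A pathwise proof of the error bound for first order quantization filtering

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sellami showed that a gradient correction makes the error of the quantization filter quadratic in the quantization errors, provided the quantizers are stationary. We give a short proof of this theorem for the one step scheme. Once the grid chain is coupled with the signal, the error is exactly the expected Taylor remainder of a function of two real variables. The proof needs no error estimate for the zero order scheme or for the approximate gradients, and no regularity theory for the exact backward recursion. The bound involves only $L^2$ quantization errors, and its constants are explicit. The two step scheme is treated by a separate short argument.

**Key words:** Nonlinear filtering, stationary quantizer, first order scheme, coupling, Taylor remainder.

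## 1 Introduction

The conditional law of a hidden Markov chain given noisy observations is seldom available in closed form. The quantization method of Pagès and Pham [7] approximates it by replacing the signal $X_k$, at each date, by a finitely valued variable $\hat X_k$. This is the zero order scheme, and its error bound is linear in the norms of $\Delta_k=X_k-\hat X_k$.

Gradient corrections were introduced by Bally, Pagès and Printems [1] for optimal stopping. They were carried over to filtering in [8], in a form that requires exact gradients. Sellami [11] constructed two computable versions, a one step scheme B and a two step scheme A, and proved bounds quadratic in the norms of $\Delta_k$ [11, Theorems 3.1 and 4.1]. Pagès and Sagna later sharpened the zero order analysis [9] and obtained quadratic weak error bounds for a different algorithm, recursive quantization [10]. For schemes A and B we know of no proof other than Sellami's.

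The proof of [11, Theorem 3.1] compares the scheme, date by date, with the exact backward recursion. It uses the convergence theorem for the zero order scheme, regularity estimates for the exact recursion, a Lipschitz estimate for the differentiated transition operator, and an error estimate for the approximate gradients (Theorem 2.1, Proposition 2.2 and Lemmas 3.1 and 3.2 there). These feed a last error recursion built on three Taylor expansions.

Our proof uses none of these steps. We construct a random function $G(s,t)$ on $[0,1]^2$ such that the unnormalized filter $\pi_nf$ and its approximation $\hat\pi_nf$ satisfy

$$\pi_nf=\mathbb E\,G(0,0),\qquad 0=\mathbb E\,\partial_tG(0,0),\qquad \hat\pi_nf=\mathbb E\,[G(1,1)-\partial_sG(1,1)].$$

The error is then a Taylor remainder, which the chain rule bounds.

Two ingredients are borrowed. Realizing a grid chain by redrawing the state inside its cell is the usual reading of Ulam's approximation [12] as a random perturbation; see [2]. Expanding a computed quantity in its local rounding errors, and subtracting the linear term, is classical in floating point analysis; see Linnainmaa [6] and Langlois [5]. What we add is that scheme B is exactly the expectation of such a corrected quantity, while stationarity cancels the linear effect of the redrawing.

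Section 2 fixes the setting. Section 3 contains the main theorem and its whole proof. Section 4, which that proof does not use, treats scheme A. Section 5 passes to the normalized filter.

**Notations.** Vectors carry the Euclidean norm, matrices the operator norm, and $A'$ is the transpose of $A$. For $\varphi\in\mathcal C^1(\mathbb R^d)$ set

$$[\varphi]_*=\max\{\|\mathrm D\varphi\|_\infty,[\mathrm D\varphi]_{Lip}\},\qquad \|\varphi\|_*=\max\{\|\varphi\|_\infty,[\varphi]_*\},$$

and let $\mathcal C^1_{b,Lip}=\{\varphi:\|\varphi\|_*<\infty\}$. We write $S_l(x)=1+x+\dots+x^l$, with $S_{-1}=0$.

## 2 Preliminaries

### 2.1 The filtering problem

The signal takes values in $\mathbb R^d$ and satisfies

$$X_{k+1}=F_{k+1}(X_k,\varepsilon_{k+1}),\qquad 0\le k<n,$$

where the $F_k$ are Borel and the $\varepsilon_k$ are iid and independent of $X_0$. The observations are fixed. We denote by $g_k(x)$ the likelihood of the $k$-th observation when $X_k=x$, and put $g_0=1$. By the Kallianpur–Striebel formula [4], the filter is

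$$\Pi_nf=\frac{\pi_nf}{\pi_n\mathbf 1},\qquad \pi_nf=\mathbb E\Big[f(X_n)\prod_{k=0}^ng_k(X_k)\Big].$$

We keep the labels of [11] for the hypotheses.

**H1** *There is $L$ such that $\|g_k\|_*\le L$ for $0\le k\le n$.*

### 2.2 Stationary quantizers

Let $\hat X_k=h_k(X_k)$, where $h_k$ is a Borel map into a finite set $\Gamma_k\subset\mathbb R^d$, and let $\Delta_k=X_k-\hat X_k$. After changing $h_k$ on a null set, every point of $\Gamma_k$ has positive probability. We take $X_k\in L^2$, since the bounds below are otherwise infinite. Throughout, the quantizers are *stationary*:

$$\mathbb E[\Delta_k\mid\hat X_k]=0,\qquad 0\le k\le n.\tag{2.1}$$

For $x\in\Gamma_k$ we write $\mathbb E_k^x=\mathbb E[\,\cdot\mid\hat X_k=x]$.

### 2.3 Common form of the first order schemes

Both schemes compute three functions on $\Gamma_k$: a zero order value $Z_k$, a first order value $\hat R_k$ and a gradient $\hat D_k$. They start from $Z_n=\hat R_n=g_nf$ and $\hat D_n=\mathrm D(g_nf)$. For $k<n$,

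$$\begin{aligned}
Z_k(x)&=g_k(x)\,\mathbb E_k^x\big[Z_{k+1}(\hat X_{k+1})\big],\\
\hat R_k(x)&=g_k(x)\,\mathbb E_k^x\big[\hat R_{k+1}(\hat X_{k+1})+\langle\hat D_{k+1}(\hat X_{k+1}),\Delta_{k+1}\rangle\big].
\end{aligned}\tag{2.2}$$

The output is $\hat\pi_nf=\mathbb E\,\hat R_0(\hat X_0)$. The schemes differ only in the rule for $\hat D_k$, given in (3.1) and (4.1).

In both cases $\pi_nf$ and $\hat\pi_nf$ are linear in each of $g_0,\dots,g_{n-1},g_nf$. In the proofs we therefore rename $g_nf$ as $g_n$, rescale, and assume

$$f=1,\qquad \|g_k\|_*\le1\quad(0\le k\le n).\tag{2.3}$$

Undoing this normalization multiplies the error by at most $L^n\|g_nf\|_*$.

## 3 The one step scheme

### 3.1 Definition

**H2'** *Each $F_k$ is differentiable in $x$, and there are $K,\Lambda$ such that, for all $k,x,x',\varepsilon$,*

$$|\partial_xF_k(x,\varepsilon)|\le K,\qquad |\partial_xF_k(x,\varepsilon)-\partial_xF_k(x',\varepsilon)|\le\Lambda|x-x'|.$$

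Put $J_k=\partial_xF_{k+1}(X_k,\varepsilon_{k+1})$. Scheme B [11, (3.5)] is (2.2) with

$$\hat D_k(x)=\mathrm Dg_k(x)\,\mathbb E_k^x\big[Z_{k+1}(\hat X_{k+1})\big]+g_k(x)\,\mathbb E_k^x\big[J_k'\hat D_{k+1}(\hat X_{k+1})\big].\tag{3.1}$$

### 3.2 Error bound

**Theorem 3.1** *Assume H1 and H2', and let $g_nf\in\mathcal C^1_{b,Lip}$. Then scheme B satisfies*

$$|\pi_nf-\hat\pi_nf|\le4(1+\Lambda)L^n\|g_nf\|_*\Big(\sum_{j=0}^nS_{n-j}(K)\|\Delta_j\|_2\Big)^2.\tag{3.2}$$

*In particular, for every $p\ge1$,*

$$|\pi_nf-\hat\pi_nf|\le\sum_{j=0}^nM_j^n\|\Delta_j\|_{2p}^2,\qquad M_j^n=4(1+\Lambda)(n+1)L^n\|g_nf\|_*\,S_{n-j}(K)^2.\tag{3.3}$$

We work under (2.3). The proof consists of a coupling, an exact representation of the scheme, and Taylor's formula.

**The coupling.** On an extension of the probability space, take variables $\zeta_k(x)$, for $0\le k\le n$ and $x\in\Gamma_k$, independent of each other and of $(X_0,\varepsilon_1,\dots,\varepsilon_n)$. Give $\zeta_k(x)$ the law of $\Delta_k$ conditionally on $\hat X_k=x$. These variables are centered by (2.1). Starting from $\xi_0=X_0$, define

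$$\hat\xi_k=h_k(\xi_k),\qquad a_k=\xi_k-\hat\xi_k,\qquad b_k=\zeta_k(\hat\xi_k),\qquad \xi_{k+1}=F_{k+1}(\hat\xi_k+b_k,\varepsilon_{k+1}).$$

Thus the state is rounded to the grid by subtracting $a_k$, redrawn in its cell by adding $b_k$, and moved with the same noise as the signal.

Let $\mathcal F_k=\sigma(X_0,\varepsilon_1,\dots,\varepsilon_k,\zeta_0,\dots,\zeta_{k-1})$. Then $\xi_k$ is $\mathcal F_k$-measurable and $(\zeta_k,\varepsilon_{k+1})$ is independent of $\mathcal F_k$. Hence, on $\{\hat\xi_k=x\}$,

$$\mathrm{Law}\big(\hat\xi_k+b_k,\varepsilon_{k+1}\mid\mathcal F_k\big)=\mathrm{Law}\big(X_k,\varepsilon_{k+1}\mid\hat X_k=x\big).\tag{3.4}$$

By induction $\xi_k$ has the law of $X_k$. So $a_k$ and $b_k$ both have the law of $\Delta_k$.

Now keep the $a_k$ and $b_k$ fixed, and scale them by $s$ and $t$ in $[0,1]$:

$$x_0=X_0-sa_0,\qquad x_{k+1}=F_{k+1}(x_k+tb_k,\varepsilon_{k+1})-sa_{k+1},\qquad G(s,t)=\prod_{k=0}^ng_k\big(x_k(s,t)\big).\tag{3.5}$$

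Each $x_k$ is $\mathcal F_k$-measurable and of class $\mathcal C^1$ in $(s,t)$, with $x_k(0,0)=X_k$ and $x_k(1,1)=\hat\xi_k$. By the chain rule, both $w=x_k$ and $w=x_k+tb_k$ satisfy

$$|\partial_sw|+|\partial_tw|\le\theta_k:=\sum_{j=0}^kK^{k-j}\big(|a_j|+|b_j|\big).\tag{3.6}$$

In particular, all the derivatives below are integrable.

**Lemma 3.1** *We have $\mathbb E\,\partial_tG(0,0)=0$ and $\hat\pi_nf=\mathbb E[G(1,1)-\partial_sG(1,1)]$.*

**Proof.** By the chain rule, $\partial_tG(0,0)=\sum_k\langle V_k,b_k\rangle$, where the $V_k$ are bounded functions of $(X_0,\varepsilon_1,\dots,\varepsilon_n)$. Each $\zeta_k(x)$ is centered and independent of $(V_k,\hat\xi_k)$. This gives the first identity.

For the second, let $G_k=\prod_{i\ge k}g_i(x_i)$ and $T_k=-\partial_sx_k$, and evaluate everything at $(1,1)$. Then $G_k=g_k(\hat\xi_k)G_{k+1}$, and differentiation gives

$$\begin{aligned}
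G_k-\partial_sG_k&=g_k(\hat\xi_k)\,(G_{k+1}-\partial_sG_{k+1})+\langle\mathrm Dg_k(\hat\xi_k),T_k\rangle\,G_{k+1},\\
T_{k+1}&=a_{k+1}+\partial_xF_{k+1}(\hat\xi_k+b_k,\varepsilon_{k+1})\,T_k.
\end{aligned}$$

We claim that

$$\mathbb E[G_k\mid\mathcal F_k]=Z_k(\hat\xi_k),\qquad \mathbb E[G_k-\partial_sG_k\mid\mathcal F_k]=\hat R_k(\hat\xi_k)+\langle\hat D_k(\hat\xi_k),T_k\rangle.\tag{3.7}$$

For $k=n$ this is the terminal condition of the scheme. Suppose it holds at $k+1$. Condition on $\mathcal F_{k+1}$, then on $\mathcal F_k$ using (3.4). The first equality follows at once from (2.2). Since $T_k$ is $\mathcal F_k$-measurable, the left side of the second is the value at $(x,\tau)=(\hat\xi_k,T_k)$ of

$$g_k(x)\,\mathbb E_k^x\big[\hat R_{k+1}(\hat X_{k+1})+\langle\hat D_{k+1}(\hat X_{k+1}),\Delta_{k+1}+J_k\tau\rangle\big]+\langle\mathrm Dg_k(x),\tau\rangle\,\mathbb E_k^x\big[Z_{k+1}(\hat X_{k+1})\big].$$

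By the definitions (2.2) and (3.1), this equals $\hat R_k(x)+\langle\hat D_k(x),\tau\rangle$, which proves (3.7).

Finally take expectations at $k=0$. Since $\hat\xi_0=\hat X_0$ and $T_0=\Delta_0$, the scalar product has mean zero by (2.1). □

**Proof of Theorem 3.1.** Clearly $\pi_nf=\mathbb E\,G(0,0)$. Lemma 3.1 therefore gives

$$\begin{aligned}
\hat\pi_nf-\pi_nf&=\mathbb E\big[G(1,1)-G(0,0)-\partial_sG(1,1)-\partial_tG(0,0)\big]\\
&=\mathbb E\int_0^1\Big(\big[\partial_sG(u,u)-\partial_sG(1,1)\big]+\big[\partial_tG(u,u)-\partial_tG(0,0)\big]\Big)\,du.
\end{aligned}\tag{3.8}$$

Let $\partial$ stand for $\partial_s$ or $\partial_t$. It remains to bound the Lipschitz constant of $\partial G$ along the diagonal $s=t=u$; all Lipschitz constants below refer to the variable $u$. Put

$$\Theta=\sum_{k=0}^n\theta_k=\sum_{j=0}^nS_{n-j}(K)\big(|a_j|+|b_j|\big).$$

Let $\ell_k$ be the Lipschitz constant of $\partial x_k$. Up to a term constant in $u$, $\partial x_{k+1}$ equals $\partial_xF_{k+1}(w,\varepsilon_{k+1})\,\partial w$ with $w=x_k+tb_k$. So H2' and (3.6) give $\ell_{k+1}\le K\ell_k+\Lambda\theta_k^2$, with $\ell_0=0$. Also $S_{n-k}(K)\theta_k\le\Theta$, because $K^i\theta_k\le\theta_{k+i}$. Hence

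$$\sum_k\ell_k\le\Lambda\sum_kS_{n-k}(K)\,\theta_k^2\le\Lambda\Theta^2.$$

Next,

$$\partial G=\sum_k\Big\langle\mathrm Dg_k(x_k)\prod_{i\ne k}g_i(x_i),\ \partial x_k\Big\rangle.$$

By (2.3) and (3.6), the first vector in each scalar product is bounded by $1$ and is $\Theta$-Lipschitz. Thus $\partial G$ has Lipschitz constant at most $\sum_k(\Theta\theta_k+\ell_k)\le(1+\Lambda)\Theta^2$.

The two brackets in (3.8) are bounded by this constant times $1-u$ and $u$ respectively. Consequently

$$|\hat\pi_nf-\pi_nf|\le(1+\Lambda)\,\|\Theta\|_2^2.$$

Since $\|a_j\|_2=\|b_j\|_2=\|\Delta_j\|_2$, Minkowski's inequality yields (3.2). The Cauchy–Schwarz inequality and $\|\Delta_j\|_2\le\|\Delta_j\|_{2p}$ yield (3.3). □

### 3.3 Comparison of the constants

Theorem 3.1 of [11] is the inequality in (3.3) for $p>1$, together with the estimate

$$M_j^n\le\alpha\,\frac{n+5}2\,L^n\,S_j(L\kappa)\,S_{n-j}(3\kappa)\,S_j(L).\tag{3.9}$$

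The generic constant $\alpha$ absorbs $\Lambda$; see [11, (3.10)]. The number we call $\kappa$ has two roles in [11]. It bounds $\partial_xF_k$, and it is the constant of the kernel hypothesis H2, recalled in Section 4, under which the regularity estimates are proved.

Our constants satisfy (3.9), with $\alpha=16(1+\Lambda)\|g_nf\|_*$, for every $\kappa\ge\max\{K,K^2/3\}$. Indeed, with $\mu=\max\{3,K\}$ we have $2S_{i-1}(K)\le\mu^i$, so

$$S_l(K)^2=\sum_{i=0}^lK^i\big(K^i+2S_{i-1}(K)\big)\le2\sum_{i=0}^l(K\mu)^i\le2S_l(3\kappa).$$

This covers $\kappa=K$ when $K\le3$. For every $K$ it covers $\kappa=\max\{K,K^2+\Lambda\}$, which is the constant in H2 obtained from H2' by the chain rule. The factors $S_j(L\kappa)$ and $S_j(L)$ are not needed. When $K\le1$, our $M_j^n/L^n$ grows only polynomially in $n$.

**Remark 3.1** Under H1 and H2' alone, (3.9) cannot hold with $\kappa=K>3$ and $\alpha$ depending only on $p,f,K,\Lambda,L$. Let $d=1$ and $n\ge3$. Take $X_1=X_0$ uniform on $\{-1,0,1\}$, $X_2=K^{2-n}X_1$, and $X_{k+1}=KX_k$ for $k\ge2$, so that $X_n=X_1$. Take $g_1(x)=f(x)=e^{-x^2/2}$ and $g_k=1$ for $k\ne1$. Finally, let $\hat X_2=0$ and $\hat X_k=X_k$ for $k\ne2$.

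Then $\hat R_2=\mathbb Ef(X_1)$, and $\hat D_2=0$ by symmetry. The error equals $\operatorname{Var}f(X_1)>0$ for every $n$. The only nonzero quantization error satisfies $\|\Delta_2\|_{2p}\le K^{2-n}$. Thus $M_2^n$ must grow at least like $K^{2n}$, which is the exponential rate in (3.3).

If H2 is imposed as an additional hypothesis, (3.9) holds with its constant; see Remark 4.2.

## 4 The two step scheme

Here $\partial_xF_k$ need not be bounded or Lipschitz, so the pathwise argument does not apply. We use a condensed form of the backward comparison of [11], organized around a single local estimate.

### 4.1 Definition

Let $\mathbf P_k\varphi(x)=\mathbb E\,\varphi(F_{k+1}(x,\varepsilon_{k+1}))$.

**H2** *There is $\kappa$ such that, for all $k<n$ and $\varphi\in\mathcal C^1_{b,Lip}$, we have $\mathbf P_k\varphi\in\mathcal C^1_{b,Lip}$ and $[\mathbf P_k\varphi]_*\le\kappa[\varphi]_*$.*

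Scheme A is built on vector weights $\Psi_k$ such that

$$\mathrm D\mathbf P_k\varphi(x)=-\mathbb E\big[\varphi(F_{k+1}(x,\varepsilon_{k+1}))\,\Psi_k(x,\varepsilon_{k+1})\big],\qquad\varphi\in\mathcal C^1_{b,Lip}.$$

In [11], following [1], they come from an integration by parts in the noise variable. Hypotheses H3 and H4 of [11] serve only for that construction, and we allow any weights with this property. With $W_k=\Psi_k(X_k,\varepsilon_{k+1})$, scheme A [11, (4.3)] is (2.2) with

$$\hat D_k(x)=\mathbb E_k^x\big[(\mathrm Dg_k(x)-g_k(x)W_k)\,Z_{k+1}(\hat X_{k+1})\big].\tag{4.1}$$

### 4.2 Error bound

**Theorem 4.1** *Assume H1, H2 and $\max_k\|W_k\|_m\le\psi$ for some $m>1$. Let $q=2m/(m-1)$ and $g_nf\in\mathcal C^1_{b,Lip}$. Then scheme A satisfies*

$$|\pi_nf-\hat\pi_nf|\le(2+\psi)(n+1)L^n\|g_nf\|_*\sum_{j=0}^nS_{n-j}(3\kappa)\|\Delta_j\|_q^2.$$

**Proof.** Assume (2.3). Define $R_k=g_kv_k$, where $v_n=1$ and $v_k=\mathbf P_kR_{k+1}$ for $k<n$. Then $\pi_nf=\mathbb E R_0(X_0)$. Put $u_k=S_{n-k}(3\kappa)$ and $c_k=\kappa u_{k+1}$, so that $u_k=1+3c_k$. By H2, the product rule and backward induction,

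$$|v_k|\le1,\qquad[v_k]_*\le c_k,\qquad\|\mathrm DR_k\|_\infty\le1+c_k,\qquad[R_k]_*\le u_k.$$

Write $\hat{\mathbb E}_k=\mathbb E[\,\cdot\mid\hat X_k]$ and $\delta_k=\|\Delta_k\|_q$. From now on $g_k,\mathrm Dg_k,Z_k,\hat R_k,\hat D_k$ are evaluated at $\hat X_k$. One step of the scheme, applied to exact data, would return

$$\bar R_k=g_k\,\hat{\mathbb E}_kv_k(X_k),\qquad\bar D_k=\mathrm Dg_k\,\hat{\mathbb E}_kv_k(X_k)+g_k\,\hat{\mathbb E}_k\mathrm Dv_k(X_k).$$

Taylor's formula for $v_k$ and (2.1) give

$$|R_k(\hat X_k)-\bar R_k|\le c_k\min\big\{\hat{\mathbb E}_k|\Delta_k|,\tfrac12\hat{\mathbb E}_k|\Delta_k|^2\big\},\qquad|\mathrm DR_k(\hat X_k)-\bar D_k|\le2c_k\hat{\mathbb E}_k|\Delta_k|.\tag{4.2}$$

Expanding $R_k$ at $\hat X_k$, we deduce the local estimate

$$\|R_k(X_k)-\bar R_k\|_q\le u_k\delta_k,\qquad\|R_k(X_k)-\bar R_k-\langle\bar D_k,\Delta_k\rangle\|_1\le2u_k\delta_k^2.\tag{4.3}$$

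Set $A_k=R_k(X_k)-Z_k$ and $B_k=R_k(X_k)-\hat R_k-\langle\hat D_k,\Delta_k\rangle$. For $k<n$, the definitions give

$$\bar R_k-Z_k=g_k\hat{\mathbb E}_kA_{k+1},\qquad\bar R_k-\hat R_k=g_k\hat{\mathbb E}_kB_{k+1},\qquad\bar D_k-\hat D_k=\hat{\mathbb E}_k\big[(\mathrm Dg_k-g_kW_k)A_{k+1}\big].\tag{4.4}$$

The three left sides vanish for $k=n$. Let $\beta_k=\|\bar D_k-\hat D_k\|_{q/(q-1)}$. Summing (4.3) by means of the first two identities, we obtain

$$\|A_k\|_q\le\sum_{j\ge k}u_j\delta_j,\qquad|\pi_nf-\hat\pi_nf|=|\mathbb EB_0|\le\sum_k\big(2u_k\delta_k^2+\beta_k\delta_k\big).\tag{4.5}$$

Since $1/m+1/q=1-1/q$, the third identity and Hölder's inequality give $\beta_k\le(1+\psi)\sum_{j>k}u_j\delta_j$. For $j>k$ we have $u_j\le u_k$, hence $2u_j\delta_j\delta_k\le u_j\delta_j^2+u_k\delta_k^2$. The error is therefore at most $\big(2+\frac n2(1+\psi)\big)\sum_ju_j\delta_j^2$. □

**Remark 4.1** Theorem 4.1 of [11] has constants of the same form, with an additional factor. It uses the exponent $\bar q=\max\{stp,\bar tp,2p\}$, where $(s,\bar s)$ and $(t,\bar t)$ are conjugate pairs. Our exponent satisfies $q\le\bar q$ as soon as $2/\bar q+1/m\le1$.

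The proof in [11] applies its Lemma 4.1 in $L^{tp}$, and so uses moments of $W_k$ of order $m=\bar stp$. For this $m$ we always have $2/\bar q+1/m\le1/p<1$.

Hypothesis H5 of [11], read literally, provides only $m=\bar sp$. Since $\bar q\ge(s+1)p$ and $\frac2{s+1}+\frac1{\bar s}\le\frac65$, this still suffices when $p\ge6/5$. We do not claim that literal version for all $1<p<6/5$.

**Remark 4.2** Suppose that H2' holds and that H2 holds with some $\kappa\ge K$. Then (4.5) is valid for scheme B with $q=2$, and the last identity in (4.4) becomes

$$\bar D_k-\hat D_k=\hat{\mathbb E}_k\big[\mathrm Dg_k\,A_{k+1}+g_kJ_k'\big(\mathrm DR_{k+1}(X_{k+1})-\hat D_{k+1}\big)\big].$$

By (4.2), $\beta_k\le\sum_{j>k}u_j\delta_j+\kappa(2u_{k+1}\delta_{k+1}+\beta_{k+1})$. Hence $\beta_k\le2\sum_{j>k}S_{j-k}(\kappa)u_j\delta_j$. The coefficient $S_{j-k}(\kappa)u_j$ is at most $S_j(\kappa)u_j$. It is also at most $\frac32u_k$, because $\kappa^iu_j\le3^{-i}u_k$ for $i\le j-k$. Using $2\delta_j\delta_k\le\delta_j^2+\delta_k^2$ in (4.5), we bound the normalized error by $2(n+1)\sum_jS_j(\kappa)u_j\delta_j^2$. As $L\ge1$, this gives (3.9) for this $\kappa$ too.

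## 5 Consequence for the normalized filter

Let $\hat\Pi_nf=\hat\pi_nf/\hat\pi_n\mathbf 1$. When the denominators are nonzero,

$$\hat\Pi_nf-\Pi_nf=\frac{(\hat\pi_nf-\pi_nf)-\Pi_nf\,(\hat\pi_n\mathbf 1-\pi_n\mathbf 1)}{\hat\pi_n\mathbf 1},\tag{5.1}$$

so both theorems pass to the normalized filter.

We recall two facts from [3]. An $L^2$-optimal quantizer is stationary. If $X\in L^{2+\eta}$ for some $\eta>0$, its optimal $L^2$ quantization error with $N$ points is $O(N^{-1/d})$ (Zador's theorem).

**Corollary 5.1** *Under the hypotheses of Theorem 3.1, suppose that $\pi_n\mathbf 1>0$, that each $X_k$ lies in $L^{2+\eta}$ for some $\eta>0$, and that $\hat X_k$ is an $L^2$-optimal quantization with at most $N_k$ points. Then, as $\min_kN_k\to\infty$, scheme B satisfies*

$$|\Pi_nf-\hat\Pi_nf|=O\Big(\sum_{j=0}^nN_j^{-2/d}\Big).$$

**Proof.** Apply (3.3) with $p=1$ to $f$ and to $\mathbf 1$. The numerator in (5.1) has the stated order, and the denominator tends to $\pi_n\mathbf 1$. □

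Since $p=1$ is allowed, this rate requires no information on the $L^{2p}$ errors of $L^2$-optimal quantizers for $p>1$.

## References

[1] V. Bally, G. Pagès and J. Printems. First order schemes in the numerical quantization method. *Mathematical Finance*, 13(1):1–16, 2003.

[2] M. Blank and G. Keller. Stochastic stability versus localization in chaotic dynamical systems. arXiv:chao-dyn/9602011, 1996.

[3] S. Graf and H. Luschgy. *Foundations of Quantization for Probability Distributions*. Lecture Notes in Mathematics 1730. Springer, 2000.

[4] G. Kallianpur and C. Striebel. Estimation of stochastic systems: arbitrary system process with additive white noise observation errors. *Ann. Math. Statist.*, 39:785–801, 1968.

[5] P. Langlois. Automatic linear correction of rounding errors. *BIT*, 41:515–539, 2001.

[6] S. Linnainmaa. Taylor expansion of the accumulated rounding error. *BIT*, 16:146–160, 1976.

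[7] G. Pagès and H. Pham. Optimal quantization methods for nonlinear filtering with discrete-time observations. *Bernoulli*, 11(5):893–932, 2005.

[8] G. Pagès, H. Pham and J. Printems. Optimal quantization methods and applications to numerical problems in finance. In *Handbook of Computational and Numerical Methods in Finance*. Birkhäuser, 2004.

[9] G. Pagès and A. Sagna. Improved error bounds for quantization based numerical schemes for BSDE and nonlinear filtering. arXiv:1510.01048, 2015.

[10] G. Pagès and A. Sagna. A general weak and strong error analysis of the recursive quantization with an application to jump diffusions. arXiv:1808.09755, 2018.

[11] A. Sellami. Quantization based filtering method using first order approximation. Preprint, hal-00008978. Statement numbers refer to the version of October 17, 2005.

[12] S. M. Ulam. *A Collection of Mathematical Problems*. Interscience, 1960.
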